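\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}

\begin{document}

\title{Sharpness of the Erd\H{o}s--Feller--Kolmogorov--Petrowsky law and the
complete upper class in the one-sided unbounded forecasting game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the sharpness of the self-normalized
Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm when
Reality's moves are bounded only from below. If the integral in the test
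diverges, Skeptic can force infinitely many crossings of the reflected boundary,
however large the positive moves are. We also determine the whole upper class of
the game, with no monotonicity assumption on the boundary. Both results allow the
lower bound on the moves to grow. A second test identifies the boundaries which
Bayesian strategies can enforce, and these form a strictly smaller class.
\end{abstract}

\section{Introduction}

Let $x_1,x_2,\ldots\ge-1$ be Reality's moves in the one-sided unbounded
forecasting game (OUFG), and put
\[
S_n=x_1+\dots+x_n,\qquad A_n^2=x_1^2+\dots+x_n^2,\qquad A_\infty=\lim_nA_n .
\]
The Bayesian strategy with a prior $\pi$ on $[0,1]$ has the capital
\begin{equation}\label{eq:bayes}
\cK_n^\pi=\int\prod_{i=1}^n(1+\epsilon x_i)\,\pi(d\epsilon).
\end{equation}
Using such strategies, Sato, Miyabe and Takemura
\cite[Theorem 5.4 and Corollary 5.5]{Sato} proved that, for a positive increasing
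function $\psi$, Skeptic can force
\begin{equation}\label{eq:upper}
A_\infty=\infty\ \Rightarrow\ S_n\le A_n\psi(A_n^2)\quad a.a.
\end{equation}
if and only if
\[
I(\psi)=\int_1^\infty\psi(\lambda)e^{-\psi(\lambda)^2/2}\,\frac{d\lambda}{\lambda}
\]
is finite. This is the validity of the Erd\H{o}s--Feller--Kolmogorov--Petrowsky
law of the iterated logarithm (EFKP-LIL). When $I(\psi)=\infty$, their result says
only that Reality is able to violate \eqref{eq:upper}. They note that she cannot
be forced to do so, since she may play $x_n\equiv-1$. They also point out that the
game-theoretic proofs of the sharpness are complicated even for bounded moves.

Our first result is that the sharpness does hold in OUFG, on the opposite side.
If $\psi$ is increasing and $I(\psi)=\infty$, then Skeptic can force
\[
A_\infty=\infty\ \Rightarrow\ S_n<-A_n\psi(A_n^2)\quad i.o.
\]
(Theorem \ref{thm:sharp}). No condition is put on the positive moves. The closest
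earlier result is that of Sasai, Miyabe and Takemura \cite{Sasai}, who proved both
halves of EFKP-LIL under a two-sided predictable bound $|x_n|\le c_n$. For
$\psi^2$ of order $\ln\ln\lambda$, the range in which they work, their condition
is $c_n=O(A_n(\ln\ln A_n)^{-3/2})$. We allow the same growth and show that each
half needs just one of the two bounds. For the usual LIL, de la Pe\~na, Klass and
Lai \cite[(1.8) and (1.9)]{PKL} proved the upper half under a one-sided bound and
the lower half under a two-sided bound. Corollary \ref{cor:lil} removes the second
bound there as well.

Our second result extends the test of \cite{Sato} to every function
$\psi:[1,\infty)\to[1,\infty]$. For $p=1,2$ define the lower envelopes
\begin{equation}\label{eq:envelope}
\psi_p(\lambda)=\inf\{\psi(\mu)\mid\mu\ge1,\ |\ln(\mu/\lambda)|<\psi(\mu)^{-p}\},
\qquad\inf\emptyset=\infty .
\end{equation}
We prove in Theorems \ref{thm:upper} and \ref{thm:bayes} that
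\begin{align*}
\text{some strategy forces \eqref{eq:upper}}
 &\iff I(\psi_2)<\infty,\\
\text{some Bayesian strategy weakly forces \eqref{eq:upper}}
 &\iff I(\psi_1)<\infty .
\end{align*}
For increasing $\psi$ both conditions reduce to $I(\psi)<\infty$. They already
differ when the boundary $\sqrt\lambda\,\psi(\lambda)$ is an increasing step
function. So the correspondence between priors and the upper class found in
\cite{Sato} does not cover the whole upper class, and other strategies are needed.

Mixtures of this kind go back to Robbins and Siegmund \cite{RS}. Pathwise bounds
of LIL type for betting mixtures are given in \cite{OJ,AR}, and Balsubramani
\cite{Bal} relates the integrability of a prior to $I(\psi)$ for regular
boundaries. For Brownian motion, irregular boundaries fall under Wiener's
criterion for the heat equation \cite{EG}, and tests which count separated points
appear in \cite{Weber,KLM}. Those results do not apply to OUFG, where a single
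move can dominate $A_n$.

Throughout, monotonicity is not required to be strict. We write $\ln_2=\ln\ln$,
``a.a.''\ for all but finitely many $n$, and ``i.o.''\ for infinitely many $n$.
The integrand of $I(\psi)$ is $0$ where $\psi=\infty$. We always take $\psi\ge1$;
smaller functions are handled by passing to $\max(\psi,1)$.

Section \ref{sec:game} describes the game and Section \ref{sec:prelim} collects
three lemmas. The sharpness is proved in Section \ref{sec:sharp}. Section
\ref{sec:upper} determines the upper class and Section \ref{sec:bayes} its
Bayesian part. Section \ref{sec:other} gives two examples, and Section
\ref{sec:disc} contains closing remarks.

\section{The one-sided game with predictable lower bounds}\label{sec:game}

We work in the framework of \cite{SV} with the following protocol.
\begin{quote}
{\sc The One-sided Predictably Unbounded Forecasting Game} (OPUFG)\\
\textbf{Players}: Forecaster, Skeptic, Reality\\
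\textbf{Protocol}:\\
\hspace*{5mm}Skeptic chooses $\cK_0>0$.\\
\hspace*{5mm}FOR $n=1,2,\ldots$:\\
\hspace*{10mm}Forecaster chooses $c_n>0$.\\
\hspace*{10mm}Skeptic chooses $M_n\in\mathbb R$.\\
\hspace*{10mm}Reality chooses $x_n\in[-c_n,\infty)$.\\
\hspace*{10mm}$\cK_n=\cK_{n-1}+M_nx_n$.
\end{quote}
OUFG is the case $c_n\equiv1$. A strategy \emph{weakly forces} an event if its
capital is nonnegative on all paths and unbounded on the paths outside the event.
It \emph{forces} the event if moreover $\cK_n\to\infty$ on those paths.

Nonnegativity of the capital means $0\le M_n\le\cK_{n-1}/c_n$. Hence a countable
sum of nonnegative capital processes with summable initial values is again a
capital process. In particular, if Skeptic can weakly force each of countably many
events, he can weakly force their intersection. He can also force any event which
he can weakly force: he stops the process when it first exceeds $2^j$ and sums
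these stopped processes with the weights $2^{-j}$.

The growth condition on the lower bounds is the event
\[
\Omega_*=\bigl\{A_\infty=\infty,\quad
c_{n+1}=O\bigl(A_n(\ln_2A_n^2)^{-3/2}\bigr)\bigr\},
\]
where the implied constant may depend on the path. In OUFG this is just
$\{A_\infty=\infty\}$.

\begin{remark}\label{rem:measure}
All strategies constructed below are Borel measurable and have $M_n\ge0$. Suppose
that $S_n$ is a supermartingale on a probability space, with $x_n\ge-c_n$ for a
predictable positive sequence $c_n$. Then $\cK_n$ is a nonnegative supermartingale
and is almost surely bounded. So every event which we force holds almost surely.
\end{remark}

\section{Preliminary results}\label{sec:prelim}

Write $y_+=\max(y,0)$ and $y_-=(-y)_+$. We will use the elementary inequality
\begin{equation}\label{eq:log}
(1+y)_+\le\exp\Bigl(y-\frac{y^2}2+\frac{y_+^3}3\Bigr),\qquad y\in\mathbb R .
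\end{equation}
Put $\chi(\lambda)=2\sqrt{\ln_2(\lambda+e^e)}$. This function is increasing and
$I(\chi)<\infty$. On a path with $A_\infty=\infty$, let
\[
\bar c(a)=\max\{c_n\mid A_{n-1}\le a\}.
\]

\begin{lemma}\label{lem:floor}
For each path in $\Omega_*$ there is an integer $L$ such that
$\bar c(a)\le La\chi(a^2)^{-3}$ for all $a\ge1$. If $A_\infty=\infty$ and
$c_{n+1}=o(A_n(\ln_2A_n^2)^{-1/2})$, then $\bar c(a)=o(a(\ln_2a^2)^{-1/2})$.
\end{lemma}

\begin{proof}
For $\alpha>0$ the function $a(\ln_2a^2)^{-\alpha}$ is eventually increasing and
tends to infinity. So the assumed bound passes to the maximum, and finitely many
initial $c_n$ do not affect it.
\end{proof}

The next lemma lets us design the bets without attending to bankruptcy.

\begin{lemma}\label{lem:credit}
Let $M_n\ge0$ be any function of $c_1,x_1,\dots,x_{n-1},c_n$, and let
$Y_n=\sum_{i\le n}M_ix_i$. There is a nonnegative capital process which tends to
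infinity on every path with $Y_n\to\infty$ and $\sup_nM_nc_n<\infty$.
\end{lemma}

\begin{proof}
For a positive integer $L$, start with the capital $L$ and bet $M_n$, but stop for
good at the first $n$ with $L+Y_{n-1}-M_nc_n<0$. This capital is nonnegative. On a
path as in the statement, the betting never stops if $L$ is large. Sum these
processes with the weights $2^{-L}$.
\end{proof}

We now turn the integrals $I(\psi_p)$ into series. Call a set of reals
\emph{$d$-separated} if its points are at distance at least $d$ from each other.
For integers $m\ge1$ let
\[
D_m=\{r\ge0\mid\psi(e^r)^2<m\},
\]
so that $D_1=\emptyset$. Let $N_p(m)\le\infty$ be the supremum of the sizes of the
$m^{-p/2}$-separated subsets of $D_m$. We have
$ze^{-z^2/2}\asymp\sum_{m>z^2}\sqrt m\,e^{-m/2}$ for $z\ge1$. Hence, for
measurable $\psi$,
\begin{equation}\label{eq:layers}
I(\psi)\asymp\sum_m|D_m|\sqrt m\,e^{-m/2},
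\end{equation}
where $|\cdot|$ is the Lebesgue measure.

\begin{lemma}\label{lem:series}
Let $\psi:[1,\infty)\to[1,\infty]$ be any function and let $p\in\{1,2\}$.
\begin{enumerate}
\item $\psi_p$ is measurable, and $I(\psi_p)<\infty$ if and only if
\begin{equation}\label{eq:series}
\sum_mN_p(m)\,m^{(1-p)/2}e^{-m/2}<\infty .
\end{equation}
\item If $\psi$ is increasing, then $I(\psi)$, $I(\psi_1)$ and $I(\psi_2)$
converge or diverge together.
\item If $\sqrt\lambda\,\psi(\lambda)$ is increasing, then $I(\psi)$ and
$I(\psi_2)$ converge or diverge together.
\item If $\psi$ satisfies \eqref{eq:series}, then so does $\min(\psi,\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $U_m=\{r\ge0\mid\psi_p(e^r)^2<m\}$ is the union, within $[0,\infty)$, of
the open intervals with centers $r\in D_m$ and radii $\psi(e^r)^{-p}$. This gives
the measurability. The radii exceed $m^{-p/2}$, and for
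$r\in D_j\setminus D_{j-1}$ the radius is at most $2j^{-p/2}$. Every point of
$D_j$ is within $j^{-p/2}$ of a maximal $j^{-p/2}$-separated subset of $D_j$.
Therefore
\[
m^{-p/2}N_p(m)\le|U_m|\le6\sum_{j\le m}j^{-p/2}N_p(j).
\]
Applying \eqref{eq:layers} to $\psi_p$ and exchanging the sums proves 1.

We always have $\psi_1\le\psi_2\le\psi$, and $ze^{-z^2/2}$ is decreasing for
$z\ge1$. For increasing $\psi$ we also have $\psi_1(\lambda)\ge\psi(\lambda/e)$
for $\lambda\ge e$. This proves 2.

In the case of 3, if $r\in D_m$ and $r\ge1/m$, then $[r-1/m,r]\subset D_{m+2}$,
because $me^{1/m}\le m+2$. So $|D_{m+2}|\ge(N_2(m)-1)/m$, and 3 follows from 1 and
\eqref{eq:layers}.

Finally, $N_p(m)$ for $\min(\psi,\chi)$ is at most the sum of its values for
$\psi$ and for $\chi$. By 1 and 2, $\chi$ satisfies \eqref{eq:series}. This
proves 4.
\end{proof}

\section{Sharpness of EFKP-LIL via short selling of a mixture}\label{sec:sharp}

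Skeptic will sell a mixture of strategies which bet on a fall of $S_n$, with a
prior of \emph{infinite} mass. Only the gains and losses of the components are
added up, and this sum converges. Short selling appears in the sharpness proofs of
\cite[Chapter 5]{SV} and \cite{Sasai}, where it is combined with buying and
restarted in cycles. Compensated mixtures of exponential martingales with infinite
mass were used by Novikov and by Novikov and Kordzakhia \cite{Nov,NK} to study
first passage times. What makes them work here is that a large positive move can
only lower the value of what has been sold.

\subsection{A lower bound for the gain of the seller}

\begin{proposition}\label{prop:sell}
Let $\cN$ be a set of positive integers. For $k\in\cN$ let $1\le z_k\le k$ and
$0\le w_k\le z_ke^{-z_k^2/2}$, and assume $\sum_{k\in\cN}w_k=\infty$. Write
$\delta_k=z_k2^{-k}\bar c(2^k)$. In OPUFG, Skeptic can force that at least one of
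the following fails.
\begin{enumerate}
\item[(a)] $A_\infty=\infty$ and $c_{n+1}=O(A_n)$.
\item[(b)] $\delta_k\to0$ and $w_k\exp(22\delta_kz_k^2)=O(z_ke^{-z_k^2/2})$ as
$k\to\infty$ in $\cN$.
\item[(c)] For all large $n$, we have $S_n\ge-z_kA_n$ for every $k\in\cN$ with
$2^k\ge A_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
All indices $k$ are taken from $\cN$. Define
\[
P_n(\epsilon)=\prod_{i=1}^n(1-\epsilon x_i)_+,\qquad
\epsilon_{k,u}=uz_k2^{-k}\quad(3\le u\le4),\qquad
\tau_k=\min\{n\mid A_n>2^k\},
\]
with $\min\emptyset=\infty$, and let
\[
Q_n^k=\int_3^4P_{\min(n,\tau_k)}(\epsilon_{k,u})\,du,\qquad
M_n=\sum_{k:\,A_{n-1}\le2^k}w_k\int_3^4\epsilon_{k,u}P_{n-1}(\epsilon_{k,u})\,du .
\]
Since $w_k\le1$ and $\epsilon_{k,u}\le4k2^{-k}$, the series for $M_n$ converges,
and $|1-Q_n^k|=O(k2^{-k})$ for a fixed path and a fixed $n$. From
$\epsilon P_{n-1}(\epsilon)x_n\ge P_{n-1}(\epsilon)-P_n(\epsilon)$ we get
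\begin{equation}\label{eq:gain}
Y_n=\sum_{i\le n}M_ix_i\ge\sum_kw_k(1-Q_n^k).
\end{equation}

Fix a path satisfying (a), (b) and (c). By Lemma \ref{lem:credit} it suffices to
show that $Y_n\to\infty$ and that $M_{n+1}c_{n+1}$ is bounded. Implied constants
below may depend on the path, but not on $k$ or $n$. For $\epsilon=\epsilon_{k,u}$
and $i\le\tau_k$ we have $-\epsilon x_i\le\epsilon c_i\le4\delta_k$. So
\eqref{eq:log} gives
\begin{equation}\label{eq:P}
\ln P_n(\epsilon)\le-\epsilon S_n-\Bigl(\frac12-\frac43\delta_k\Bigr)\epsilon^2A_n^2,
\qquad n\le\tau_k .
\end{equation}

First consider the account $k$ at its closing round $n=\tau_k$, with $k$ large.
By (c) at the round $n-1$, we have $-\epsilon S_n\le uz_k^2+4\delta_k$. Also
$\epsilon A_n>uz_k$. Since $u-u^2/2\le-3/2$ on $[3,4]$,
\[
\ln P_{\tau_k}(\epsilon_{k,u})\le z_k^2\Bigl(u-\frac{u^2}2+26\delta_k\Bigr)\le-1 .
\]
Thus $Q^k_{\tau_k}\le1/2$ for all but finitely many $k$, and
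\begin{equation}\label{eq:closed}
\sum_{k:\,2^k<A_n}w_k(1-Q_n^k)\ge\frac12\sum_{k:\,2^k<A_n}w_k-O(1)\to\infty .
\end{equation}

Next let $n$ be large and consider the open accounts, that is, those with
$v_k=2^{-k}A_n\le1$. All of them have large $k$. By (c) and \eqref{eq:P},
\begin{equation}\label{eq:open}
\ln P_n(\epsilon_{k,u})\le
z_k^2\Bigl(uv_k-\Bigl(\frac12-\frac43\delta_k\Bigr)u^2v_k^2\Bigr).
\end{equation}
At most four of these accounts have $v_k>1/16$. For them, \eqref{eq:open} and (b)
yield
\[
w_kQ_n^k\le w_ke^{z_k^2/2+22\delta_kz_k^2}\int_3^4e^{-z_k^2(1-uv_k)^2/2}\,du
\le O(z_k)\,\frac{\sqrt{2\pi}}{z_kv_k}=O(1).
\]
Each of them contributes at most $4\delta_kw_kQ_n^k=O(1)$ to $M_{n+1}c_{n+1}$.

For the accounts with $v_k\le1/16$, the right-hand side of \eqref{eq:open} is at
most $4z_k^2v_k\le z_k^2/4$. Using $e^y-1\le ye^y$, we obtain
\[
w_k(Q_n^k-1)\le4z_k^3e^{-z_k^2/4}\,v_k=O(v_k).
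\]
By (a), the contribution of such an account to $M_{n+1}c_{n+1}$ is at most
\[
w_ke^{z_k^2/4}\cdot4z_k2^{-k}c_{n+1}=O\bigl(z_k^2e^{-z_k^2/4}v_k\bigr)=O(v_k).
\]
The sum of these $v_k$ is at most $1/8$.

Hence $M_{n+1}c_{n+1}$ is bounded, and the part of the sum in \eqref{eq:gain}
coming from the open accounts is bounded from below. Together with
\eqref{eq:closed} this gives $Y_n\to\infty$.
\end{proof}

\subsection{Sharpness of EFKP-LIL and of the usual LIL}

\begin{theorem}\label{thm:sharp}
Let $\psi:[1,\infty)\to[1,\infty)$ be increasing. In OPUFG, and also in OUFG,
Skeptic can force
\begin{equation}\label{eq:sharp}
\Omega_*\ \Rightarrow\ S_n<-A_n\psi(A_n^2)\quad i.o.
\end{equation}
if and only if $I(\psi)=\infty$.
\end{theorem}

\begin{proof}
Assume $I(\psi)=\infty$. Put $z_k=\psi(4^k)$ and $w_k=z_ke^{-z_k^2/2}$. By
monotonicity $I(\psi)\le\ln4\sum_{k\ge0}w_k$, so this series diverges. Let
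$\cN=\{k\ge2\mid z_k^2\le4\ln k\}$. The other $k\ge2$ have
$w_k\le2k^{-2}\sqrt{\ln k}$. Hence $\sum_{k\in\cN}w_k=\infty$, and Proposition
\ref{prop:sell} applies.

On $\Omega_*$, Lemma \ref{lem:floor} gives $\bar c(2^k)=O(2^k(\ln k)^{-3/2})$. So
for $k\in\cN$ we have $\delta_k=O(1/\ln k)$ and $\delta_kz_k^2=O(1)$. Thus (a) and
(b) hold on $\Omega_*$. If $S_n\ge-A_n\psi(A_n^2)$ a.a., then (c) holds as well.
Therefore Skeptic can force \eqref{eq:sharp}.

Now assume $I(\psi)<\infty$. Let $c_n\equiv1$ and let the $x_n$ be independent
fair signs. Any nonnegative capital process is then a martingale and is almost
surely bounded. By the classical test \cite{Feller}, $S_n\ge-\sqrt n\,\psi(n)$
a.a.\ almost surely. So \eqref{eq:sharp} cannot be forced.
\end{proof}

By Remark \ref{rem:measure} applied to $-S_n$, a martingale with $x_n\le c_n$
satisfies $S_n>A_n\psi(A_n^2)$ i.o.\ almost surely on $\Omega_*$ whenever
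$I(\psi)=\infty$. This is the sharpness statement of \cite{Sasai} without any
lower bound on the increments. For the usual LIL, larger $c_n$ are allowed.

\begin{corollary}\label{cor:lil}
In OPUFG, Skeptic can force
\[
A_\infty=\infty,\quad c_{n+1}=o\Bigl(\frac{A_n}{\sqrt{\ln_2A_n^2}}\Bigr)
\ \Rightarrow\ \liminf_n\frac{S_n}{\sqrt{2A_n^2\ln_2A_n^2}}\le-1 .
\]
\end{corollary}

\begin{proof}
For each rational $\eta\in(0,1)$ apply Proposition \ref{prop:sell} with
$z_k^2=2(1-\eta)\ln k$ and $w_k=1/k$, where $\cN$ consists of all sufficiently
large $k$. Under the hypothesis (a) holds, and $\delta_k\to0$ by Lemma
\ref{lem:floor}. Hence $w_k\exp(22\delta_kz_k^2)=k^{-1+o(1)}$, while
$z_ke^{-z_k^2/2}\ge k^{-1+\eta}$. This gives (b). If the limit inferior exceeds
$-1$, then (c) holds for some $\eta$.
\end{proof}

\section{The upper class without monotonicity}\label{sec:upper}

For moves bounded from below, Fan, Grama and Liu \cite[Corollary 2.3]{FGL} bound
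the probability that $S_n\ge z\sqrt t$ and $A_n^2\le t$ for some $n$. In our range
of $z$ their bound has the order $e^{-z^2/2}$. We need the Gaussian order
$z^{-1}e^{-z^2/2}$. Recovering this factor by replacing the exponential function
with a function of polynomial growth is an idea of Eaton and Pinelis
\cite{Eaton,Pinelis}. We need a version of it in which time is measured by $A_n^2$
and the moves have no upper bound. Below, $Z$ is a standard normal variable with
density $\varphi$ and upper tail $\bar\Phi$.

\subsection{A strategy with a Gaussian price}

For $\gamma>0$, let $\cH_\gamma$ be the set of positive $C^3$ functions $h$ on
$\mathbb R$ with $0\le h^{(j+1)}\le\gamma h^{(j)}$ for $j=0,1,2$. These functions
and their first three derivatives grow at most exponentially, and $\cH_\gamma$ is
closed under Gaussian convolution.

\begin{lemma}\label{lem:step}
Let $h\in\cH_\gamma$, $0<\gamma c\le1/2$ and $\sigma=1/(1-\gamma c)$. Then, for
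all $s\in\mathbb R$ and $x\ge-c$,
\[
h(s+x)\le\E\bigl[(h+xh')(s+\sigma xZ)\bigr].
\]
\end{lemma}

\begin{proof}
Let $H(v)=\E[(h+xh')(s+\sqrt vZ)]$. The right-hand side is $H(\sigma^2x^2)$, and
\[
H'(v)=\tfrac12\E\bigl[(h''+xh''')(s+\sqrt vZ)\bigr].
\]

Suppose $x\ge0$. Then $H$ is increasing, so it is enough to prove
$H(x^2)\ge h(s+x)$. Put $\ell(y)=h(s+xy)$. Gaussian integration by parts gives
$H(x^2)=\E[(1+Z)\ell(Z)]$. Let $q$ be the polynomial of degree at most two with
$q(-1)=\ell(-1)$, $q(1)=\ell(1)$ and $q'(1)=\ell'(1)$. By the error formula for
Hermite interpolation,
\[
\ell(y)-q(y)=\tfrac16\ell'''(\xi)(y+1)(y-1)^2
\]
for some $\xi=\xi(y)$. Hence $(1+y)(\ell(y)-q(y))\ge0$ for all $y$. Since
$\E[(1+Z)Z^j]=1$ for $j=0,1,2$, we conclude that
\[
H(x^2)\ge\E[(1+Z)q(Z)]=q(1)=h(s+x).
\]

Suppose $-c\le x<0$. Then $h''+xh'''\ge(1-\gamma c)h''$. Moreover
$h''(s+y)\ge h''(s)e^{-\gamma y_-}\ge h''(s)(1-\gamma y_-)$. For
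$v\le\sigma^2x^2\le4c^2$ we have $\E(\sqrt vZ)_-\le c$, and therefore
$H'(v)\ge(1-\gamma c)^2h''(s)/2$. It follows that
\[
H(\sigma^2x^2)\ge h(s)+xh'(s)+\tfrac12x^2h''(s)\ge h(s+x),
\]
where the last step uses $h'''\ge0$ and $x<0$.
\end{proof}

\begin{proposition}\label{prop:tail}
There is an absolute constant $C$ with the following property. Let $z\ge1$,
$t>0$ and $0<c\le\sqrt t/(4z)$. In OPUFG there is a nonnegative capital process
with
\[
\cK_0\le\frac Cz\exp\Bigl(-\frac{z^2}2+\frac{2cz^3}{\sqrt t}\Bigr)
\]
such that $\cK_n\ge1$ whenever $S_n\ge z\sqrt t$, $A_n^2\le t$ and
$c_1,\dots,c_n\le c$.
\end{proposition}

\begin{proof}
Let $g(u)=\int_{-\infty}^u\ln(1+e^y)\,dy$. Then $g''(u)=e^u/(1+e^u)$, so
$0\le g'''\le g''$. Integrating from $-\infty$ shows $g\in\cH_1$. Put
$\gamma=2z/\sqrt t$ and $\sigma=1/(1-\gamma c)\in[1,2]$, and define
\[
h(s)=\frac{g(\gamma(s-z\sqrt t))}{g(0)},\qquad f(s,v)=\E\,h(s+\sigma\sqrt vZ).
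\]
Each $f(\cdot,v)$ belongs to $\cH_\gamma$. Lemma \ref{lem:step} applied to
$f(\cdot,v-x^2)$ gives
\begin{equation}\label{eq:super}
f(s+x,v-x^2)\le f(s,v)+xf_s(s,v)\qquad(x\ge-c,\ x^2\le v).
\end{equation}
For all $x\ge-c$, including those with $x^2>v$, the right-hand side is at least
$(1-\gamma c)f(s,v)\ge0$.

Skeptic starts with $f(0,t)$. He bets $M_n=f_s(S_{n-1},t-A_{n-1}^2)$ as long as
$A_{n-1}^2\le t$ and $c_1,\dots,c_n\le c$, and nothing afterwards. By induction
his capital is nonnegative, and $\cK_n\ge f(S_n,t-A_n^2)$ as long as $A_n^2\le t$
and $c_1,\dots,c_n\le c$. By convexity this is at least $h(S_n)$, and $h(s)\ge1$
for $s\ge z\sqrt t$.

It remains to bound the initial capital. A change of variables gives
\[
f(0,t)=\frac1{2z\sigma g(0)}\int g(u)\,
\varphi\Bigl(\frac z\sigma+\frac u{2z\sigma}\Bigr)du
\le\frac{\varphi(z/\sigma)}{2z\sigma g(0)}\int g(u)e^{-u/(2\sigma^2)}\,du .
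\]
We have $g(u)\le e^u$, $g(u)=O(u^2)$ as $u\to\infty$, and
$1/8\le1/(2\sigma^2)\le1/2$. So the last integral is bounded by an absolute
constant. Finally $z^2/\sigma^2\ge z^2(1-2\gamma c)=z^2-4cz^3/\sqrt t$.
\end{proof}

\subsection{A lemma on Brownian motion}

For the converse part of the test we need the following fact. Its proof is the
usual second moment argument, in the spirit of \cite{Weber,KLM}, and is included
for completeness.

\begin{lemma}\label{lem:bm}
Let $B$ be a standard Brownian motion and suppose $I(\psi_2)=\infty$. Then there
are times $1<t_1<t_2<\cdots\to\infty$ such that, with positive probability,
\[
\limsup_k\bigl(B(t_k)-\sqrt{t_k}\,\psi(t_k)\bigr)=\infty .
\]
\end{lemma}

\begin{proof}
A $1/m$-separated subset of $[0,m]$ has at most $m^2+1$ points. So by Lemma
\ref{lem:series} there are $1/m$-separated sets $R_m\subset D_m\cap(m,\infty)$,
possibly infinite, such that the events
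\[
E_{m,r}=\{e^{-r/2}B(e^r)>\sqrt{m+1}\},\qquad m\ge2,\ r\in R_m,
\]
have a divergent sum of probabilities. Only finitely many pairs $(m,r)$ have $r$
below a given bound. Let $(t_k)$ list the times $e^r$. On $E_{m,r}$ we have
$B(e^r)-e^{r/2}\psi(e^r)\ge e^{r/2}/(2\sqrt{r+1})$. It is therefore enough to show
that infinitely many of these events occur with positive probability.

Take $E=E_{m,r}$ and $E'=E_{m',r'}$ with $m\le m'$. Write $z=\sqrt{m+1}$,
$z'=\sqrt{m'+1}$ and $\Delta=|r-r'|$. The two standard normal variables involved
have the correlation $\varrho=e^{-\Delta/2}$. Considering their sum, we get
$\P(E\cap E')\le\bar\Phi(y)$, where $y>0$ and
\[
y^2=\frac{(z+z')^2}4\Bigl(1+\tanh\frac\Delta4\Bigr)
\ge z^2+\frac{m'-m}4+\frac{m'\min(\Delta,1)}{20}.
\]
As $e^{y^2/2}\bar\Phi(y)$ is decreasing,
\[
\P(E\cap E')\le\P(E)\,e^{-(m'-m)/8}\,e^{-m'\min(\Delta,1)/40}.
\]
The sum of the last factor over $r'\in R_{m'}$ with $\Delta\le m'$ is at most
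$2\sum_{i\ge0}e^{-i/40}+(2m'^2+1)e^{-m'/40}$, which is bounded. So, for a fixed
$E$, the events $E'$ with $m'\ge m$ and $\Delta\le m'$ contribute $O(\P(E))$ in
total.

If $\Delta>m'$, then $\varrho\le1/e$ and $\varrho z'^2$ is bounded. Using
$a^2+b^2-2\varrho ab\ge(1-\varrho)(a^2+b^2)$ in the joint density, we obtain
\[
\P(E\cap E')\le\sqrt{\frac{1+\varrho}{1-\varrho}}\;
\bar\Phi\Bigl(\frac z{\sqrt{1+\varrho}}\Bigr)
\bar\Phi\Bigl(\frac{z'}{\sqrt{1+\varrho}}\Bigr)=O\bigl(\P(E)\P(E')\bigr).
\]

Consequently, if $X$ counts the events which occur in a finite subfamily, then
$\E X^2\le C(\E X+(\E X)^2)$ with an absolute constant $C$. When $\E X\ge1$, the
Cauchy--Schwarz inequality gives $\P(X>0)\ge1/(2C)$. A subfamily with $\E X\ge1$
still exists after finitely many events are deleted. Hence infinitely many events
occur with probability at least $1/(2C)$.
\end{proof}

\subsection{Validity of EFKP-LIL for arbitrary boundaries}

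\begin{theorem}\label{thm:upper}
Let $\psi:[1,\infty)\to[1,\infty]$ be any function. If $I(\psi_2)<\infty$, then in
OPUFG Skeptic can force
\begin{equation}\label{eq:valid}
\Omega_*\ \Rightarrow\ S_n\le A_n\psi(A_n^2)\quad a.a.
\end{equation}
If $I(\psi_2)=\infty$, he cannot force it, even when $c_n\equiv1$ and Reality is
restricted to $|x_n|\le1$.
\end{theorem}

\begin{proof}
Assume $I(\psi_2)<\infty$. By Lemma \ref{lem:series} we may assume $\psi\le\chi$.
Let $R_m$ be a maximal $1/m$-separated subset of $D_m\setminus D_{m-1}$. It has at
most $N_2(m)$ points. Choose positive $\kappa_m\uparrow\infty$ with
$\sum_m\kappa_mN_2(m)m^{-1/2}e^{-m/2}<\infty$.

Fix a positive integer $L$. For $m\ge4L+3$ and $r\in R_m$, let $\cK^{m,r}$ be the
process of Proposition \ref{prop:tail} with
\[
z=\sqrt{m-3},\qquad t=e^{r+1/m},\qquad c=L\sqrt t/z^3 .
\]
Its initial value is $O(e^{2L}m^{-1/2}e^{-m/2})$. Hence
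$\cK^L=\sum_{m,r}\kappa_m\cK^{m,r}$ is a nonnegative capital process.

Take a path in $\Omega_*$ with $S_n>A_n\psi(A_n^2)$ i.o., and let $L$ be as in
Lemma \ref{lem:floor}. For each such $n$, choose $m$ with
$\ln A_n^2\in D_m\setminus D_{m-1}$, and then $r\in R_m$ with
$|\ln A_n^2-r|<1/m$. Every $D_m$ is bounded because $N_2(m)<\infty$. So
$m\to\infty$ along these $n$, and we may suppose $m\ge4L+3$. With $z,t,c$ as
above,
\[
A_n^2\le t,\qquad S_n>\sqrt{(m-1)e^{-2/m}t}\ge z\sqrt t .
\]
Also $z\le\psi(e^r)\le\chi(t)$, so that
$c_1,\dots,c_n\le\bar c(\sqrt t)\le c$. Therefore $\cK_n^L\ge\kappa_m$, and
$\cK^L$ is unbounded on this path. A mixture over $L$ weakly forces
\eqref{eq:valid}.

Now assume $I(\psi_2)=\infty$. Take $t_k$ from Lemma \ref{lem:bm} and put $t_0=0$.
Let Reality play in blocks, the $k$-th of which consists of $l_k$ independent fair
steps $\pm\sqrt{(t_k-t_{k-1})/l_k}$. Choose $l_k$ so large that the steps have
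size at most one and their sum can be coupled with $B(t_k)-B(t_{k-1})$ within
$2^{-k}$ in $L^1$. This is possible by the central limit theorem and uniform
integrability. Take the couplings of different blocks to be independent.

At the end $n_k$ of the $k$-th block we have $A_{n_k}^2=t_k$, and
$\sup_k|S_{n_k}-B(t_k)|<\infty$ almost surely. So \eqref{eq:valid} fails with
positive probability. On the other hand, any nonnegative capital process is a
martingale in the filtration of the moves, and is almost surely bounded.
\end{proof}

By Lemma \ref{lem:series}, the original test $I(\psi)<\infty$ is thus correct
whenever the boundary $\sqrt\lambda\,\psi(\lambda)$ is increasing. In general the
envelope is needed. For instance, changing $\chi$ to $1$ at the points $e^k$ keeps
$I$ finite but makes $N_2(2)$ infinite.

\section{Priors and the Bayesian part of the upper class}\label{sec:bayes}

This section concerns OUFG. A prior is any nonzero finite Borel measure $\pi$ on
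$[0,1]$, and its capital process is \eqref{eq:bayes}. As in \cite{RS}, put
\[
\Lambda(s,t)=\int e^{\epsilon s-\epsilon^2t/2}\,\pi(d\epsilon),\qquad
\Lambda(\infty,t)=\infty .
\]
The function $\Lambda$ is jointly convex in $(s,t)$.

\subsection{The rate implied by a given prior}

\begin{proposition}\label{prop:prior}
If the Bayesian strategy with the prior $\pi$ weakly forces \eqref{eq:upper}, then
\begin{equation}\label{eq:Lambda}
\lim_{t\to\infty}\Lambda(\sqrt t\,\psi(t),t)=\infty .
\end{equation}
The converse holds if $\psi(t)=O(t^{1/6})$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:Lambda} fails. Then there are points $(b_k,t_k)$, with
$t_k$ strictly increasing to infinity and $b_k>\sqrt{t_k}\,\psi(t_k)$, on which
$\Lambda$ is bounded. By convexity, $\Lambda$ is bounded on the polygonal line
through $(b_0,t_0)=(0,0)$ and these points.

Reality moves $(S_n,A_n^2)$ along the $k$-th segment by playing the pair
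$a-d,\ a+d$ exactly $l$ times, where $d>0$ and
\[
2la=b_k-b_{k-1},\qquad 2l(a^2+d^2)=t_k-t_{k-1}.
\]
For large $l$ we have $-1\le a-d<0<a+d$, and the sum of $|x_i|^3$ over the segment
is at most $2^{-k}$. By \eqref{eq:log}, $\cK_n^\pi\le e^{1/3}\Lambda(S_n,A_n^2)$.
So the capital is bounded at the ends of the pairs, and the first move of a pair
does not increase it. This path violates \eqref{eq:upper}.

For the converse we use
$\ln(1+y)\ge y-y^2/(2(1-\epsilon))$ for $y\ge-\epsilon$ and $0\le\epsilon<1$
(\cite[Lemma 3.2]{Sato}). Suppose that $t=A_n^2$ is large and
$S_n>b=\sqrt t\,\psi(t)$. For $\epsilon\le2b/t\le1/2$,
\[
\sum_{i\le n}\ln(1+\epsilon x_i)\ge\epsilon b-\frac{\epsilon^2t}2-\epsilon^3t,
\qquad\epsilon^3t\le\frac{8\psi(t)^3}{\sqrt t}=O(1).
\]
For $\epsilon>2b/t$ the integrand of $\Lambda(b,t)$ is at most one. Hence
$\cK_n^\pi\ge e^{-O(1)}\bigl(\Lambda(b,t)-\pi([0,1])\bigr)$, which tends to
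infinity along such $n$ by \eqref{eq:Lambda}.
\end{proof}

\subsection{The boundaries attained by some prior}

\begin{theorem}\label{thm:bayes}
Let $\psi:[1,\infty)\to[1,\infty]$ be any function. In OUFG, some Bayesian
strategy weakly forces \eqref{eq:upper} if and only if $I(\psi_1)<\infty$.
\end{theorem}

\begin{proof}
Assume $I(\psi_1)<\infty$. By Lemma \ref{lem:series} we may assume $\psi\le\chi$.
Let $R_m$ be a maximal $m^{-1/2}$-separated subset of $D_m\setminus D_{m-1}$.
Choose positive $\kappa_m\uparrow\infty$ with
$\sum_m\kappa_mN_1(m)e^{-m/2}<\infty$. For each $m$ and $r\in R_m$, let $\pi$ have
the mass $\kappa_me^{-m/2}$ at $\epsilon=\sqrt{m-1}\,e^{-r/2}$. Since
$m-1\le\chi(e^r)^2$, only finitely many of these points exceed one, and we omit
them.

For large $t$, choose $m$ with $\ln t\in D_m\setminus D_{m-1}$, and $r\in R_m$
with $|\ln t-r|<m^{-1/2}$. Then $v=\sqrt t\,e^{-r/2}$ satisfies
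$|v-1|\le m^{-1/2}$. At the corresponding atom,
\[
\epsilon\sqrt t\,\psi(t)-\frac{\epsilon^2t}2
\ge\frac{m-1}2\bigl(1-(v-1)^2\bigr)\ge\frac m2-1 .
\]
So $\Lambda(\sqrt t\,\psi(t),t)\ge\kappa_m/e$. Each $D_m$ is bounded, so
$m\to\infty$ as $t\to\infty$, and Proposition \ref{prop:prior} applies.

Conversely, suppose that the prior $\pi$ weakly forces \eqref{eq:upper}, so that
\eqref{eq:Lambda} holds. If $\psi(t)=\infty$ for all large $t$, then clearly
$I(\psi_1)<\infty$. Otherwise $\pi((0,1])>0$, and we may delete any atom at $0$
without affecting \eqref{eq:Lambda}. Define $b(t)$ by $\Lambda(b(t),t)=1$ and put
$\phi(t)=b(t)/\sqrt t$. The function $b$ is concave because $\Lambda$ is convex.

By dominated convergence, $\Lambda(z\sqrt t,t)\to0$ for every fixed $z$. Hence
$\phi(t)\to\infty$. For the same reason, the nonnegative martingale
$\Lambda(B(t),t)$ tends to zero in probability, and so almost surely. Thus
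$B(t)<b(t)$ for all large $t$ almost surely. Lemma \ref{lem:bm} applied to
$\tilde\phi=\max(\phi,1)$ now gives
$I(\tilde\phi)\le I(\tilde\phi_2)<\infty$.

By \eqref{eq:Lambda} there is $r_0\ge1$ such that $1\le\phi\le\psi$ on
$[e^{r_0-1},\infty)$. Let $\beta$ be the slope of a supporting line of $b$ at $t$.
Dividing $b(te^y)\le b(t)+\beta t(e^y-1)$ by $\sqrt{te^y}$, we get
\[
\phi(te^y)\le\phi(t)\cosh\frac y2+\bigl(2\beta\sqrt t-\phi(t)\bigr)\sinh\frac y2 .
\]
The last term is nonpositive either for all $y\ge0$ or for all $y\le0$. Note also
that $m\cosh^2(1/(2\sqrt m))<m+1$. So for each $r\in D_m$ with $r\ge r_0$, one of
the intervals $[r-m^{-1/2},r]$ and $[r,r+m^{-1/2}]$ lies in the set
$\tilde D_{m+1}=\{r'\ge0\mid\tilde\phi(e^{r'})^2<m+1\}$. When $r$ runs over an
$m^{-1/2}$-separated set, each point belongs to at most three of these intervals.
Therefore
\[
N_1(m)\le1+r_0\sqrt m+3\sqrt m\,|\tilde D_{m+1}| .
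\]
By \eqref{eq:layers} for $\tilde\phi$, the series \eqref{eq:series} converges for
$p=1$.
\end{proof}

\section{Some other properties of the one-sided game}\label{sec:other}

We first show that the two classes differ. Fix $a\ge0$ and put
$z_k^2=2\ln k+a\ln_2k$ for $k\ge3$. Consider the increasing step boundary
\[
\sqrt\lambda\,\psi(\lambda)=z_ke^{k/2},\qquad e^{k-1}<\lambda\le e^k,
\]
with the first step extended down to $\lambda=1$.

\begin{proposition}
For this $\psi$, Skeptic can force \eqref{eq:upper} in OUFG if and only if $a>1$.
A Bayesian strategy can weakly force it if and only if $a>2$.
\end{proposition}

\begin{proof}
The set $D_m\cap(k-1,k]$ is empty unless $j=m-z_k^2>0$. In that case it is an
interval which contains $k$ and has length at most
$\ln(m/z_k^2)\le j/z_k^2\le j(1+j)/m$. So it accounts for at least one and at most
$1+j(1+j)$ points in $N_p(m)$. Summing over $m$ first, we see that
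\eqref{eq:series} converges together with
\[
\sum_kz_k^{1-p}e^{-z_k^2/2}\asymp\sum_k\frac1{k(\ln k)^{(a+p-1)/2}},
\]
that is, exactly when $a>3-p$. Apply Theorems \ref{thm:upper} and \ref{thm:bayes}.
\end{proof}

An increasing minorant of this $\psi$ is at most $z_k$ on $(e^{k-1},e^k]$. Hence
the test for increasing functions yields \eqref{eq:upper} only when $a>3$.

Next we show that the exponent $3/2$ in $\Omega_*$ cannot be lowered in Theorem
\ref{thm:sharp}, even for moves bounded on both sides. The reason is the effect of
third moments, which is known from Feller's work on independent variables
\cite{Feller}. Note that $I(\psi)=\infty$ when
$\psi(\lambda)=\sqrt{2\ln_2\lambda}$ for large $\lambda$.

\begin{proposition}
Let $1/2<\alpha<3/2$. There is a martingale with $A_\infty=\infty$ and
$|x_n|\le c_n$, where $c_n=(1+A_{n-1})\chi(A_{n-1}^2)^{-2\alpha}$, such that
$S_n\ge-A_n\sqrt{2\ln_2A_n^2}$ a.a.\ almost surely.
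\end{proposition}

\begin{proof}
Given the past, let $x_n=-c_n$ with probability $1/3$ and $x_n=c_n/2$ with
probability $2/3$. Then $A_n\to\infty$ and $A_n/A_{n-1}\to1$, uniformly over the
paths. When $A_n$ is large, the rounds $i\le n$ with $A_{i-1}\ge A_n/2$ account
for at least half of $A_n^2$. Hence
\begin{equation}\label{eq:third}
\sum_{i\le n}c_ix_i^2\ge\tfrac14A_n^3\,\chi(A_n^2)^{-2\alpha}.
\end{equation}
For $\epsilon>0$ put
\[
W_n=\exp\Bigl(-\epsilon S_n-\frac{\epsilon^2A_n^2}2
+\frac{\epsilon^3}7\sum_{i\le n}c_ix_i^2\Bigr).
\]
The conditional second and third moments of $x_n$ are $c_n^2/2$ and $-c_n^3/4$.
Since $e^{y-y^2/2}=1+y-y^3/3+O(y^4)$, the conditional mean of $W_n/W_{n-1}$ is
$1-(\frac1{12}-\frac1{14})(\epsilon c_n)^3+O((\epsilon c_n)^4)$. So $W_n$ is a
supermartingale as long as $\epsilon c_n$ stays below a small absolute constant.

For large $k$, cover $[e^k,e^{k+1}]$ by $\lceil\ln k\rceil$ intervals
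$[t,te^{1/\ln k}]$ with $e^k\le t\le e^{k+1}$. For one such interval take
$\epsilon=\sqrt{2(\ln k)/t}$. While $A_{n-1}^2\le et$ we have
$\epsilon c_n=O((\ln k)^{1/2-\alpha})$, which is small. Suppose that $A_n^2$ lies
in the interval and $S_n<-A_n\sqrt{2\ln_2A_n^2}$. Then \eqref{eq:third} gives
\[
\ln W_n\ge\ln k-1+\kappa(\ln k)^{3/2-\alpha}
\]
with a constant $\kappa>0$. By Ville's inequality, the probability that this
happens for some $n$ is at most $ek^{-1}\exp(-\kappa(\ln k)^{3/2-\alpha})$. These
bounds are summable over all the intervals, and the Borel--Cantelli lemma finishes
the proof.
\end{proof}

\section{Discussions}\label{sec:disc}

For increasing $\psi$, the two halves of EFKP-LIL now have parallel proofs. In
both, the scale $A_n\approx2^k$ receives a weight of order $z_ke^{-z_k^2/2}$. If
the total weight is finite, Skeptic buys a mixture which bets on a rise, and he
forces $S_n$ to stay below the boundary eventually. If it is infinite, he sells a
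mixture which bets on a fall, and he forces $S_n$ to cross the reflected boundary.
In both cases $M_n\ge0$, which explains why only a lower bound on the moves is
needed.

The exponents in \eqref{eq:envelope} also have a simple meaning. At the level $z$,
one constant-proportion bet costs $e^{-z^2/2}$ and guards a window of length $1/z$
in $\ln A_n^2$. The strategy of Proposition \ref{prop:tail} costs
$z^{-1}e^{-z^2/2}$ and guards a window of length $1/z^2$. The latter is the better
choice when $\psi$ is low only for short periods.

Theorem \ref{thm:sharp} still assumes that $\psi$ is increasing. We do not know
whether it holds for every increasing boundary $\sqrt\lambda\,\psi(\lambda)$, as
the test for the upper class does.

\end{document}
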